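# Merging local Stackelberg equilibria by complementarity relaxation in large aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The followers' complementarity conditions in a Stackelberg game are usually relaxed to restore constraint qualifications. We ask whether the relaxation also removes non-global local solutions. We consider one leader and $N$ randomly drawn followers with quadratic costs, polytopic strategy sets and coupling constraints, whose mean-field problem has a single, nondegenerate stationary point. Under an explicit curvature condition, the problem relaxed by a small $\theta$ has exactly one stationary point with probability at least $1-Ce^{-cN\sqrt\theta}$, so sequential convex approximation solves it globally. The threshold $\theta\asymp N^{-2}$ is sharp, and the curvature condition cannot be dropped. We evaluate the condition in closed form for a charging problem with plug-in electric vehicles.

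## I. Introduction

A retailer that sets prices for many constrained users faces a mathematical program with complementarity constraints (MPCC) [2]. Whenever a user meets or leaves a constraint, the retailer's cost acquires a kink, and kinks can create local minima. For this reason, scalable methods aim at a local Stackelberg equilibrium ($\ell$-SE).

Fabiani, Tajeddini, Kebriaei and Grammatico [1] give such a method for aggregative games. They allow each follower a complementarity violation $\theta$ and apply sequential convex approximation (SCA) to the relaxed problem $R(\theta)$. Their descent argument shows that limit points are stationary, and their experiments use $10^4$ randomly drawn followers. This suggests a question: *in a large population, how large must $\theta$ be for $R(\theta)$ to have only one stationary point?*

The classical theory of the relaxation fixes the instance and lets $\theta\to0$ [3], [4]. In that limit nothing is removed: for the componentwise relaxation, each nondegenerate stationary point generically persists with its index [5]. For random equilibrium constraints, sample average approximations are consistent [6], and smoothing methods reach approximate stationarity [7]. Neither result counts stationary points. In statistics, smooth empirical risks inherit the critical points of their expectation [8], and smoothing helps to find approximate local minima of that expectation [9]. For nonsmooth losses the inheritance can fail, since sharp local minima may appear near population saddles [10].

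We answer the question when the mean-field problem has a single nondegenerate stationary point. Our contributions are as follows:

- We split the mean-field Hessian $H$ into a smooth part, a part $H_+$ due to convex kinks, and a part $-H_-$ due to concave kinks (§II). The relaxation rounds off the concave kinks over a width $\sqrt\theta$, but not the convex ones (§III-A).
- If $H-H_+$ is positive definite on the tangent space, we prove that $R(\theta)$ has one stationary point with probability $1-Ce^{-cN\sqrt\theta}$. The algorithm of [1] then finds the global solution from every feasible start (§III).
- We prove that non-global local solutions occur with probability bounded away from zero if $\theta=O(N^{-2})$ and $H_-\neq0$ on the tangent space. If $H-H_+$ has a negative tangent direction, they persist up to $\theta=O(N^{-1})$ (§IV).
- We exhibit both behaviors in a charging problem (§V).

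We know of no earlier threshold for uniqueness in a relaxed MPCC.

### Notation

$\mathbb B(z,r)$ is a closed ball, $s_\pm=\max\{\pm s,0\}$, and $P_T$ is the orthogonal projector onto $T$. The direction space of a face $\mathcal F$ is $\operatorname{lin}\mathcal F$, and $F_I$ consists of the rows of $F$ indexed by $I$. We write $\partial$ for the Clarke subdifferential and $\mathbb E_N$ for the average over the followers. Throughout, $\epsilon:=\sqrt\theta$, the dimensions are fixed, and the constants $c,C>0$ do not depend on $N$ or $\theta$.

## II. Mathematical setup

### A. Stackelberg game and its relaxation

The leader chooses $y$ in a polytope $\mathcal Y_0\subset\mathbb R^d$. Follower $i$ chooses $x_i\in\mathcal X_i:=\{x\in\mathbb R^n\mid Fx\le g_i\}$ to minimize

$$J_i=\tfrac12\|x_i\|^2-a_i^\top x_i+\big(y+K\sigma-\tfrac1{2N}KB_ix_i\big)^\top B_ix_i,\qquad \sigma:=\tfrac1N\textstyle\sum_jB_jx_j,$$

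subject to $A\sigma\le b$, where $K=K^\top\succeq0$ and $b>0$. The self-interaction is normalized so that $\nabla_{x_i}J_i=x_i-a_i+B_i^\top(y+K\sigma)$. Individual scalar curvatures can be absorbed by rescaling $x_i$. The followers play a variational equilibrium, and the leader has a $C^2$ cost $J_0(y,\sigma)$. An $\ell$-SE is a local minimizer of $J_0$ on the graph of the equilibrium map.

**Standing Assumption 1.** The types $(a_i,B_i,g_i)$ are i.i.d. copies of a bounded random element $(a,B,g)$. Each $\mathcal X_i$ is bounded, contains $0$, and has a strictly feasible point. Given $(B,g)$, the vector $a$ has a density $f(\cdot\mid B,g)\le\bar f$. □

Bounded polytopes, such as the boxes in the case study of [1], replace the full row rank condition used there.

Let $\lambda$ be the coupling multiplier, $\zeta:=(y,\lambda,\sigma)$, and let $q=L\zeta:=y+A^\top\lambda+K\sigma$ be the effective price. With $\alpha_i:=a_i-B_i^\top q$ and $\mu_i:=g_i-Fx_i$, the relaxation of [1] is

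$$R(\theta):\quad\begin{cases}\min\ J_0(y,\sigma)\\ \text{s.t. }\ h(\zeta)\le0,\quad \sigma=\frac1N\sum_iB_ix_i,\\ \phantom{\text{s.t. }}\ x_i+F^\top\lambda_i=\alpha_i,\quad\lambda_i,\mu_i\ge0,\quad\lambda_i^\top\mu_i\le\theta\quad\forall i.\end{cases}\tag{1}$$

Here $h\le0$ collects $y\in\mathcal Y_0$, $\lambda\ge0$, $A\sigma\le b$ and $\lambda^\top(b-A\sigma)\le\theta_{\rm c}$. As in [1], the coupling constraint has its own parameter. We keep $\theta_{\rm c}>0$ fixed and vary $\theta\in[0,1]$.

**Definition 1.** A pair $(\zeta,\boldsymbol x)$ is *feasible* if it satisfies the constraints of (1) for some $(\lambda_i)$. A *local solution* is a local minimizer among feasible pairs. For $\theta>0$, a pair is *stationary* if it extends to a Fritz John point of (1). □

For $\theta>0$, all KKT points and all local solutions are stationary. Without coupling constraints, the local solutions of $R(0)$ are exactly the $\ell$-SE. Remark 2 treats the coupled case.

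The feasible pairs form a compact set, and $\zeta$ is bounded uniformly in $N$ and $\theta$. Indeed, $g_i\ge0$ gives $(x_i-\alpha_i)^\top x_i\le\theta$. Averaging yields $q^\top\sigma\le C$, hence $\lambda^\top b\le\theta_{\rm c}+\lambda^\top A\sigma\le C$.

### B. The mean-field problem

Let $\Pi$ be the projection onto $\mathcal X=\{x\mid Fx\le g\}$. The mean response $\bar\sigma(q):=\mathbb E\,B\Pi(a-B^\top q)$ is $C^1$ by dominated convergence. The mean-field problem is

$$\min\ J_0(y,\sigma)\quad\text{s.t.}\quad h(\zeta)\le0,\quad\sigma-\bar\sigma(L\zeta)=0.\tag{2}$$

**Standing Assumption 2.** Problem (2) has exactly one Fritz John point $\zeta^*$. There, the active constraint gradients are linearly independent, and the active inequalities $h_{\mathcal A}$ have multipliers $\eta^*>0$. □

Let $w^*$ be the multiplier of the equality, $q^*:=L\zeta^*$, and $S:=-\nabla\bar\sigma(q^*)=\mathbb E[B\nabla\Pi B^\top]$. Let $W$ be the Jacobian of $(h_{\mathcal A},\sigma-\bar\sigma)$ at $\zeta^*$. The tangent space is $\mathcal T:=\ker W$.

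### C. Convex and concave kinks

Adding each face $\mathcal F$ of $\mathcal X$ to its normal cone gives cells that tile $\mathbb R^n$. Inside such a cell, $\nabla\Pi=P_{\operatorname{lin}\mathcal F}$ [11]. Let $\mathcal K$ be the union of the cell boundaries. Outside a set of codimension two, a point $k\in\mathcal K$ separates the cell of a face $\mathcal F$ from that of one of its facets $\mathcal F'$. We call $k$ a *wall point*. For some $\beta>0$,

$$\Pi(k+e)=\Pi(k)+P_{\operatorname{lin}\mathcal F'}\,e+(\nu^\top e)_+\,\nu\qquad(\|e\|\le3\beta),\tag{3}$$

where $\nu\in\operatorname{lin}\mathcal F$ is the inward unit normal of $\mathcal F'$. Moreover, $\nu\perp k-\Pi(k)$.

A follower enters the leader's Lagrangian through $-w^{*\top}B\Pi$. The kink at $k$ is therefore concave if $\kappa:=w^{*\top}B\nu$ is positive, and convex if it is negative. With $dk$ the surface measure on $\mathcal K$, define

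$$d\mathfrak m:=f(k+B^\top q^*\mid B,g)\,dk\,d\mathbb P(B,g),\qquad D_\pm:=\int\kappa_\mp\,(B\nu)(B\nu)^\top d\mathfrak m,$$

$$H_\pm:=L^\top D_\pm L,\qquad H:=\nabla^2(J_0+\eta^{*\top}h_{\mathcal A})(\zeta^*)+H_+-H_-.\tag{4}$$

Lemma 3 shows that $H$ is the Hessian of the Lagrangian of (2).

**Standing Assumption 3.**

(i) Almost surely, $f(\cdot+B^\top q^*\mid B,g)$ is continuous at $dk$-almost every wall point.

(ii) $H$ is positive definite on $\mathcal T$.

(iii) For some $c_0>0$, almost surely $\|P_TB^\top w^*\|\ge c_0$ for every nonzero subspace $T=\ker F_I\cap(\ker F_J)^\perp$.

(iv) The vector $(B\Pi,\,B\nabla\Pi B^\top w^*)$, evaluated at $a-B^\top q^*$, has nonsingular covariance. □

For boxes and $B=I$, item (iii) says that no entry of $w^*$ vanishes, so the leader is not indifferent to any component of the demand.

## III. Uniqueness via relaxation

We use four standard facts. Their constants depend only on the stated bounds and on the family.

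**(F1)** In a semialgebraic family of functions, each member is $C^2$ off a closed null set. On every line it is continuous and monotone between a uniformly bounded number of breakpoints. The family is a VC-subgraph class [12].

**(F2)** In a fixed ball, the $r$-neighborhood of an algebraic hypersurface of bounded degree has volume at most $Cr$ [13]. Integrating over the boundaries of level sets gives $\int\operatorname{osc}_{\mathbb B(\alpha,r)}\varphi\,d\alpha\le Cr$ on that ball, for $\varphi$ in a bounded semialgebraic family.

**(F3)** Suppose a VC-subgraph class has an envelope $\bar\varphi\le C$ with $\mathbb E\bar\varphi^2\le Cr$. For each fixed $\delta>0$, we have $\mathbb P(\sup_\varphi|\mathbb E_N\varphi-\mathbb E\varphi|>\delta r)\le Ce^{-cNr}$. This combines [14, Th. 2.14.1] with Talagrand's inequality [15].

**(F4)** A sum of $N$ i.i.d. bounded vectors in $\mathbb R^m$ with covariance $\succeq cI$ lies in a given ball of radius $s\ge1$ with probability at most $C(s/\sqrt N)^m$ [16].

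### A. The relaxed response of one follower

Fix $(B,g)$ and write $\omega:=B^\top w$. By linear programming duality, the last line of (1) confines $x$ to

$$\mathcal S_\theta(\alpha):=\{x\in\mathcal X\mid\Gamma(\alpha,x)\le\theta\},\qquad\Gamma(\alpha,x):=\max_{x'\in\mathcal X}(x-\alpha)^\top(x-x').$$

Define $v_\theta(\alpha,w):=\max\{\omega^\top x\mid x\in\mathcal S_\theta(\alpha)\}$, so that $v_0=\omega^\top\Pi(\alpha)$. This function, its maximizers, its subdifferentials and its derivatives are semialgebraic jointly in all parameters. We set derivatives to zero where they do not exist.

**Lemma 1.** Let $\theta>0$ and $t:=\operatorname{dist}(\alpha,\mathcal K)$.

(i) $\|x-\Pi(\alpha)\|\le\theta/\max\{t,\epsilon\}$ for all $x\in\mathcal S_\theta(\alpha)$.

(ii) $v_\theta(\cdot,w)$ is $\frac32\|\omega\|$-Lipschitz, and $v_\theta-\frac{\|\omega\|}{4\epsilon}\|\alpha\|^2$ is concave in $\alpha$. Moreover, $\nabla^2_\alpha v_\theta\preceq\frac{\|\omega\|}{2\max\{t,\epsilon\}}I$.

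(iii) Let (3) hold, $\|\alpha-k\|\le\beta$, $\epsilon\le\beta$, and $s:=\nu^\top(\alpha-k)$. With $\phi_\theta(s):=\frac12(\sqrt{s^2+4\theta}-|s|)$,

$$0\le v_\theta-v_0-(\omega^\top\nu)_+\,\phi_\theta(s)\le2\|\omega\|\theta/\beta.\qquad\square$$

*Proof.* (i) For $x\in\mathcal S_\theta(\alpha)$ and every $p$, the definition of $\Gamma$ and the projection inequality give

$$(x-\Pi(p))^\top\big((\alpha-x)-(p-\Pi(p))\big)\ge-\theta.\tag{5}$$

This is the enlargement inequality of [17]. Put $e:=x-\Pi(\alpha)$. If $\Pi(\alpha+\Delta)=\Pi(\alpha)+Q\Delta$ for an orthogonal projector $Q$, then (5) reads

$$\|e\|^2+e^\top(I-2Q)\Delta\le\theta.\tag{6}$$

Since $I-2Q$ is an isometry, maximizing over $\|\Delta\|\le t$ gives $\|e\|^2+t\|e\|\le\theta$.

(ii) In this step, $(\lambda,\mu)$ denotes the follower's own multiplier and slack. Consider points with $x\in\mathcal X$, $\lambda\ge0$ and $\alpha=x+F^\top\lambda$. The differences between any two satisfy

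$$\Delta\lambda^\top\Delta\mu=\|\Delta x\|^2-\Delta\alpha^\top\Delta x\ge-\tfrac14\|\Delta\alpha\|^2.$$

For fixed $\alpha$, the constraint $\lambda^\top\mu\le\theta$ is thus convex, and the exact response satisfies it strictly. A maximizer therefore has multipliers $u$ and $\gamma\ge0$, with $\gamma(\lambda^\top\mu-\theta)=0$, such that

$$\omega^\top\Delta x\le u^\top\Delta\alpha+\gamma(\lambda^\top\Delta\mu+\mu^\top\Delta\lambda)$$

towards every other such point. Marking that point with tildes, we obtain

$$\omega^\top(\tilde x-x)\le u^\top(\tilde\alpha-\alpha)+\gamma(\tilde\lambda^\top\tilde\mu-\theta)+\tfrac\gamma4\|\tilde\alpha-\alpha\|^2.\tag{7}$$

Taking the exact response at $\tilde\alpha=\alpha$ and using (i) gives $\gamma\le\|\omega\|/\max\{t,\epsilon\}$. If $u\ne0$, the exact response at $\tilde\alpha=\alpha-2\epsilon u/\|u\|$ gives $\|u\|\le\frac32\|\omega\|$. Finally, a relaxed maximizer at an arbitrary $\tilde\alpha$ gives

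$$v_\theta(\tilde\alpha)\le v_\theta(\alpha)+u^\top(\tilde\alpha-\alpha)+\tfrac\gamma4\|\tilde\alpha-\alpha\|^2.$$

The three claims follow.

(iii) Write $e=e_0\nu+e_\perp$ with $e_\perp\perp\nu$. Using (6) with $\Delta\perp\nu$ gives $\|e_\perp\|\le\theta/\beta$. Using (5) with $p=\alpha+(s'-s)\nu$ gives

$$(e_0+s_+-s'_+)(e_0+s_--s'_-)\le\theta.$$

The choice $s'=0$ yields $e_0\le\phi_\theta(s)$. Moving from $s$ a distance $\beta$ away from the wall yields $e_0\ge-\theta/\beta$. This proves the upper bound.

For the lower bound, note that $\Pi(\alpha)\in\mathcal S_\theta(\alpha)$, and consider $x:=\Pi(\alpha)+\phi_\theta\nu$. By (3), $x\in\mathcal X$ and $\alpha-x$ is normal to $\mathcal X$ at $\Pi(\alpha-s\nu)$. Hence $\Gamma(\alpha,x)=(s_++\phi_\theta)(s_-+\phi_\theta)=\theta$. ∎

**Remark 1.** At a concave kink, the relaxation replaces $s_+$ by $\frac12(s+\sqrt{s^2+4\theta})$, the function familiar from smoothing methods [18]. At a convex kink, it changes the value by only $O(\theta)$. □

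**Lemma 2.** For bounded $\alpha$ and $w$ near $w^*$, the maximizer $x_\theta(\alpha,w)$ is unique and $C$-Lipschitz, uniformly in $\theta$ and in the type. Almost everywhere, $\|\nabla_wx_\theta\|\le C\|\nabla_\alpha x_\theta-\nabla\Pi\|$. □

*Proof.* The case $\theta=0$ is trivial, so let $\theta>0$. Since $\Gamma$ is strictly convex in $x$, the midpoint of two distinct maximizers would have $\Gamma<\theta$ and would maximize $\omega^\top x$ on $\mathcal X$. Then $\omega$ would be orthogonal to an edge, contrary to Standing Assumption 3(iii). So $x_\theta$ is unique. It is continuous because $v_\theta$ is continuous and $\mathcal S_\theta$ has a closed graph.

By (F1), it suffices to bound the differential $dx$ almost everywhere. Near almost every point, $x_\theta$ is $C^1$ and two faces are constant: the smallest face $\mathcal F_1$ containing $x$, and the face $\mathcal F_2$ exposed by $\alpha-x$. Put $T:=\operatorname{lin}\mathcal F_1\cap(\operatorname{lin}\mathcal F_2)^\perp$.

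We have $dx\in\operatorname{lin}\mathcal F_1$ and $d\alpha-dx\perp\operatorname{lin}\mathcal F_2$. Only finitely many pairs of subspaces occur, so $\|P_{T^\perp}dx\|\le C\|d\alpha\|$. Next, $v_\theta=\omega^\top x$ and $\nabla_wv_\theta=Bx$ give $\omega^\top dx=\nabla_\alpha v_\theta^\top d\alpha$. If $\dim T\le1$, these facts and Standing Assumption 3(iii) give $\|dx\|\le C\|d\alpha\|$. In particular, $\nabla_wx_\theta=0$.

If $\dim T\ge2$, fix a vertex $x'$ of $\mathcal F_2$. For small $e\in T$, we have $x+e\in\mathcal X$ and

$$\Gamma(\alpha,x+e)=\Gamma(\alpha,x)+(2x-\alpha-x')^\top e+\|e\|^2.$$

Optimality forces $P_T(2x-\alpha-x')=\ell P_T\omega$ with $0\le\ell\le C$. Differentiating, every unit vector $e\in T\cap\omega^\perp$ satisfies

$$2e^\top dx=e^\top d\alpha+\ell\,e^\top d\omega.$$

This bounds the remaining components of $dx$. It also gives $e^\top\nabla_\alpha x_\theta=\frac12e^\top$. Since $\nabla\Pi$ is an orthogonal projector, $\|\nabla_\alpha x_\theta-\nabla\Pi\|\ge\frac12$, and the last claim follows. ∎

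### B. Reduction to a fixed dimension

Let $\pi:=(\eta,w)$, $z:=(\zeta,\pi)$ and $z^*:=(\zeta^*,\eta^*,w^*)$. Define

$$V_N(q,w):=\mathbb E_N\,v_\theta(a-B^\top q,w),\qquad\mathcal L_N(z):=J_0+\eta^\top h_{\mathcal A}+w^\top\sigma-V_N(L\zeta,w).$$

Put $\sigma_N:=\nabla_wV_N=\mathbb E_NBx_\theta$ and $\mathcal C_N:=\nabla_\pi\mathcal L_N=(h_{\mathcal A},\sigma-\sigma_N)$. The set-valued gradient of $\mathcal L_N$ is

$$G_N(z):=\nabla(J_0+\eta^\top h_{\mathcal A}+w^\top\sigma)+\mathbb E_N\psi(z),\qquad\psi(z):=(L^\top B\,\partial_\alpha v_\theta,\ 0,\ -Bx_\theta).$$

For fixed $z$, it is almost surely a single vector, whose mean we denote by $\bar G(z)$. The matrix

$$M:=\begin{bmatrix}H&W^\top\\W&0\end{bmatrix}$$

is invertible by Standing Assumptions 2 and 3(ii).

From now on, we choose a small $\delta>0$, then a small $\rho>0$, then a small $\bar\theta>0$, and we let $\theta\in[0,\bar\theta]$. Constants denoted $C_0$ do not depend on these choices, whereas $c$ and $C$ may. Let $\mathcal U$ be the product of the balls of radius $4\rho$ around $\zeta^*,\eta^*,w^*$.

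**Lemma 3.** The following hold on $\mathcal U$.

(i) $\mathbb E\|\nabla_\alpha x_\theta-\nabla\Pi\|\le C_0\epsilon$ and $\mathbb E\|\nabla_\alpha v_\theta-\nabla_\alpha v_0\|\le C_0\epsilon$. The second bound holds on every bounded set of $(q,w)$.

(ii) $\bar G(z)-Mz$ is $\delta$-Lipschitz.

(iii) $\mathbb E(e^\top B\nabla^2_\alpha v_\theta B^\top e)_+\le e^\top D_-e+\delta$ for all unit vectors $e$. □

*Proof.* (i) By Lemma 1(i), $x_\theta-\Pi$ and $v_\theta-v_0$ are $O(\epsilon)$. By (F1), so are their variations along lines. Integrate over lines and use the bounded density.

(ii)–(iii) By (i) and Lemma 2, the Jacobian of $\mathbb EBx_\theta$ in $(q,w)$ is almost everywhere close to $(-S,0)$. It remains to study second derivatives in $q$. We argue along an arbitrary sequence $(\theta,q,w,e)\to(0,q^*,w^*,e^*)$.

Fix $(B,g)$ and put $m:=B^\top e$, $m^*:=B^\top e^*$ and $\varphi(\tau):=v_\theta(\alpha_0+\tau m,w)$. By (F1), the distributional derivative $\varphi''$ is a measure of total variation at most $C_0\|m\|$. The second derivative of $\mathbb Ev_\theta$ along $e$ is obtained almost everywhere by integrating $f(\alpha_0+\tau m+B^\top q\mid B,g)$ against $\varphi''$, then over parallel lines and over types. Types with $m^*=0$ contribute nothing in the limit.

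Otherwise, for almost every $\alpha_0\perp m^*$, the limit line meets $\mathcal K$ transversally at finitely many wall points, and the density is continuous at each of them. Near such a point, for $\theta>0$, subtract from $\varphi$ the convex function $(\omega^\top\nu)_+(s_++\phi_\theta(s))$. Elsewhere subtract nothing. By Lemma 1, the remainder $\tilde\varphi$ is locally within $O(\epsilon^2)$ of a concave function, and $\tilde\varphi''\le O(1/\epsilon)$.

We claim that $\tilde\varphi'(\tau')-\tilde\varphi'(\tau)\le O(\sqrt\epsilon)$ for $\tau<\tau'$. If $\tau'-\tau\le\epsilon^{3/2}$, this follows from the bound on $\tilde\varphi''$. Otherwise, up to $O(\sqrt\epsilon)$, the backward difference quotient of step $\epsilon^{3/2}$ bounds $\tilde\varphi'(\tau')$ from above, and the forward quotient bounds $\tilde\varphi'(\tau)$ from below. Comparing both quotients with those of the concave function proves the claim. By (F1), the positive part of $\tilde\varphi''$ has mass $O(\sqrt\epsilon)$.

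Since $\varphi$ also converges locally uniformly, the positive and negative parts of $\varphi''$ converge weakly to atoms at the wall points, of masses $\kappa_+|\nu^\top m^*|$ and $\kappa_-|\nu^\top m^*|$. For $\theta=0$, this follows directly from (3). Finally, $\|m^*\|\,d\alpha_0=|\nu^\top m^*|\,dk$ on a wall. By dominated convergence, the two parts contribute $e^{*\top}D_-e^*$ and $e^{*\top}D_+e^*$, respectively. The first limit gives (iii), and their difference gives (ii). ∎

**Lemma 4.** With probability at least $1-Ce^{-cN}$:

(i) Every stationary point or local solution has multipliers $\pi$ with $z\in\mathbb B(z^*,\rho)$, $0\in G_N(z)$ and $x_i=x_\theta(\alpha_i,w)$.

(ii) $\sigma_N+Sq$ is $\delta$-Lipschitz in $(q,w)$ on $\mathcal U$. Hence $\mathcal C_N-W\zeta$ is $C_0\delta$-Lipschitz.

Whenever (ii) holds and $z\in\mathbb B(z^*,3\rho)$:

(iii) If $\zeta$ is part of a feasible pair, then $J_0(\zeta)\ge\mathcal L_N(z)+\frac1{2\delta}\|\mathcal C_N(z)\|^2$.

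(iv) If $\|\mathcal C_N(z)\|\le\rho/C_0$, then some feasible $\zeta'$ satisfies $\|\zeta'-\zeta\|\le C_0\|\mathcal C_N(z)\|$ and $J_0(\zeta')=\mathcal L_N(\zeta',\pi)$. □

*Proof.* (i) Let $\theta>0$. Denote the Fritz John multipliers of the cost, of $h$ and of the aggregation equation by $(\eta_0,\eta,w)$. Denote those of follower $i$'s equation and relaxed complementarity constraint by $u_i/N$ and $\gamma_i/N$. The conditions in $(x_i,\lambda_i)$ give (7). Thus $x_i$ attains $v_\theta(\alpha_i,w)$ and $u_i\in\partial_\alpha v_\theta$.

If $(\eta_0,\eta,w)=0$, the bounds following (7) give $u_i=0$ and $\gamma_i=0$. Strict feasibility of $\mathcal X_i$ then makes all remaining multipliers vanish, which is excluded. So we may normalize $\|(\eta_0,\eta,w)\|=1$. For $\theta=0$, Clarke's multiplier rule [19, Th. 6.1.1] gives the same reduced conditions.

By (F3) with $r=1$, Lemma 1(i) and Lemma 3(i), the point satisfies the Fritz John system of (2) up to an error that we can make arbitrarily small. By compactness and Standing Assumption 2, $\eta_0$ is bounded away from zero, and after division by $\eta_0$ the point lies in $\mathbb B(z^*,\rho)$. Since $\eta^*>0$, its active set is $\mathcal A$.

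(ii) Apply (F3) with $r=1$ to the bounded Jacobians of Lemma 2, and use Lemma 3(i). By Fubini's theorem, almost surely all followers are at points of differentiability for almost every $(q,w)$.

(iii) We have $J_0-\mathcal L_N=-\eta^\top h_{\mathcal A}+(V_N-w^\top\sigma)$. For small $\rho$, the first term is at least $\frac1{2\delta}\|h_{\mathcal A}\|^2$. Put $w':=w+(\sigma-\sigma_N)/\delta$, which is within $C_0\epsilon/\delta$ of $w$. Feasibility and (ii) give

$$w'^\top\sigma\le V_N(q,w')\le V_N(q,w)+\sigma_N^\top(w'-w)+\tfrac\delta2\|w'-w\|^2.$$

Hence $V_N-w^\top\sigma\ge\frac1{2\delta}\|\sigma-\sigma_N\|^2$.

(iv) Since $W$ is onto, (ii) and the contraction principle solve $\mathcal C_N(\zeta',\pi)=0$ within the stated distance. Take $x_i=x_\theta(a_i-B_i^\top L\zeta',w)$. ∎

### C. Localization of the stationary points

A union bound over all possible locations of a stationary point would lose a factor $\log N$ in the threshold for $\sqrt\theta$. The next lemma avoids this loss. Call $z\in\mathbb B(z^*,\rho)$ an *$r$-grid point* if the coordinates of $z-z^*$ are multiples of $\delta r$. Call it an *$r$-candidate* if also $\|G_N(z)\|\le r$.

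**Lemma 5.** Let $1/N\le r\le2\rho$. Attach to each $r$-grid point a class as in (F3), with uniform constants. With probability at least $1-Ce^{-cNr}$, the class of every $r$-candidate satisfies $\sup|\mathbb E_N\varphi-\mathbb E\varphi|\le\delta r$. □

*Proof.* Split the followers into three nearly equal blocks, and suppose that a candidate $z$ violates the bound. Then some block violates it too. Also, in some block the average of $\psi(z)$ deviates from its mean by at least $\|\bar G(z)\|-r$. At least one block is involved in neither event.

The vector $\psi(z)$ lies in a fixed subspace $E$ of dimension $2d$. Its covariance on $E$ is uniformly nonsingular, by Standing Assumption 3(iv), Lemmas 1(i) and 3(i), and the injectivity of $L^\top$. Conditionally on the other two blocks, being a candidate confines the sum of $\psi(z)$ over the remaining block to a ball of radius $Nr$. We bound that probability by (F4). We bound the first two events by (F3), Hoeffding's inequality and Cauchy–Schwarz. So $z$ is a violating candidate with probability at most

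$$C\min\{1,r\sqrt N\}^{2d}\;e^{-cNr}\;e^{-cN(\|\bar G(z)\|-r)_+^2}.\tag{8}$$

Only points with $\operatorname{dist}(\bar G(z),E)\le r$ can be candidates. By Lemma 3(ii), their images under $\bar G$ are $cr$-separated, so at most $Cj^{2d}$ of them have $\|\bar G(z)\|\le jr$ for $j\ge1$. The last factor in (8) therefore sums to at most $C(1+1/(r\sqrt N))^{2d}$. Its product with $\min\{1,r\sqrt N\}^{2d}$ is bounded. ∎

**Lemma 6.** Let $1/N\le r\le\rho$. With probability at least $1-Ce^{-cNr}$, there is an $r$-candidate $\hat z$ such that, for all $G\in G_N(z)$,

$$\|G-M(z-\hat z)\|\le C_0\delta r\qquad\text{if }z\in\mathbb B(\hat z,r),\tag{9}$$

$$\|z-\hat z\|\le C_0(\|G\|+\delta r)\qquad\text{if }z\in\mathbb B(z^*,\rho).\qquad\square\tag{10}$$

*Proof.* Consider the scales $s=2^jr\le2\rho$, $j\ge0$. At an $s$-grid point $z$, take the class of functions $\max e^\top(\psi(z')-\psi(z))$, with $\|e\|=1$ and $z'\in\mathbb B(z,s)$.

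By Lemma 2, $x_\theta$ is Lipschitz and $v_\theta(\cdot,w')-v_\theta(\cdot,w)$ is $C\|w'-w\|$-Lipschitz. An envelope is therefore $Cs+C\operatorname{osc}_{\mathbb B(\alpha,Cs)}\nabla_\alpha v_\theta(\cdot,w)$. It is bounded and has mean at most $Cs$ by (F2). Lemmas 5 and 3(ii) show that, outside an event of probability $\sum_sCe^{-cNs}\le Ce^{-cNr}$, every candidate $z$ at every scale $s$ satisfies

$$\|G-G_N(z)-M(z'-z)\|\le2\delta s\qquad(z'\in\mathbb B(z,s),\ G\in G_N(z')).\tag{11}$$

At the largest scale, set $z_s:=z^*$. Since $\|\bar G(z^*)\|\le C_0\epsilon$, Hoeffding's inequality gives $\|G_N(z_s)\|\le\delta s$ with probability $1-Ce^{-cN}$. Recursively, let $z_{s/2}$ be the $(s/2)$-grid point nearest to $z_s-M^{-1}G_N(z_s)$. For small $\delta$, induction using (11) gives

$$\|G_N(z_s)\|\le C_0\delta s,\qquad\|z_{s/2}-z_s\|\le C_0\delta s.$$

The constant does not grow, because the new residual consists only of the error in (11) and the rounding error. Then $\hat z:=z_r$ satisfies (9).

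For (10), let $s$ be the smallest scale with $z\in\mathbb B(z_s,s)$. By (11), $\|z-z_s\|\le C_0(\|G\|+\delta s)$. If $s=r$, we are done. Otherwise $\|z-z_{s/2}\|>s/2$, which forces $s\le C_0\|G\|$. The claim then follows from $\|z_s-\hat z\|\le C_0\delta s$. ∎

### D. Uniqueness and global convergence

Algorithm 1 of [1] linearizes $J_0$ at the current iterate and adds a proximal term of weight $\varsigma>0$. It replaces each product $\lambda_i^\top\mu_i$ by the convex majorant

$$\lambda_i^\top\mu_i+\tfrac12\|(\lambda_i,\mu_i)-(\lambda_i^{\rm old},\mu_i^{\rm old})\|^2,$$

and treats the coupling product likewise. It then moves a fixed fraction of the way to the solution of this subproblem. We take that fraction in $(0,1]$ and below $2\varsigma/\operatorname{Lip}(\nabla J_0)$.

**Theorem 1.** Suppose that $H-H_+$ is positive definite on $\mathcal T$. There are $\bar\theta,c,C>0$ such that, for every $N$ and every $\theta\in(0,\bar\theta]$, the following hold with probability at least $1-Ce^{-cN\sqrt\theta}$:

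(i) $R(\theta)$ has exactly one stationary point, which is its global solution.

(ii) From every feasible initialization, the $(\zeta,\boldsymbol x)$-iterates of Algorithm 1 of [1] converge to this point.

(iii) Every local solution of $R(0)$ is within $C\sqrt\theta$ of this point, in $\zeta$ and in each $x_i$. □

*Proof.* (i) We may assume $N\epsilon\ge1$. Apply Lemma 4, and Lemma 6 with $r=\epsilon$. By Lemma 4(iv) at $\hat z$, the problem is feasible, so it has a global solution. By (10), all stationary points lie, with their multipliers, in $\mathbb B(\hat z,\epsilon/2)$.

Next apply Lemma 5 to the functions

$$\epsilon\,\big(e^\top B\,\nabla_\alpha^2v_\theta(a-B^\top q',w')\,B^\top e\big)_+,\qquad\|e\|=1,\quad\|q'-q\|\le\|L\|\epsilon,\quad\|w'-w\|\le\epsilon.$$

By Lemma 1(ii), they have the envelope $C\epsilon/\max\{t,\epsilon\}$. Its second moment is at most $C\epsilon$, since $\mathbb P(t\le s)\le Cs$. Together with Lemma 3(iii), this gives $\nabla_q^2V_N\preceq D_-+2\delta I$ almost everywhere on the indicated neighborhood of $(\hat q,\hat w)$. The singular part of the Hessian is negative semidefinite by Lemma 1(ii). Hence $V_N-\frac12q^\top(D_-+2\delta I)q$ is concave in $q$ there, for almost every $w$ and, by continuity, for every $w$.

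Let $z$ and $z'$ correspond to two stationary points, and put $p:=\zeta'-\zeta$. Since $0\in G_N(z)$, we have $\mathcal L_N(z)=J_0(\zeta)$ and $\mathcal C_N(z)=0$. The concavity just proved and (4) give

$$\mathcal L_N(\zeta',\pi)\ge J_0(\zeta)+\tfrac12p^\top(H-H_+)p-C_0\delta\|p\|^2.$$

By Lemma 4(ii)–(iii),

$$J_0(\zeta')-J_0(\zeta)\ge\tfrac12p^\top(H-H_+)p+\tfrac1{4\delta}\|Wp\|^2-C_0\delta\|p\|^2.$$

For small $\delta$, the right-hand side is positive unless $p=0$, because $H-H_+$ is positive definite on $\ker W$. Exchanging the two points shows that $\zeta'=\zeta$. Then $\frac1N\sum_iw^\top B_ix_i'=V_N(q,w)$, so each $x_i'$ attains $v_\theta(\alpha_i,w)$. Lemma 2 gives $\boldsymbol x'=\boldsymbol x$.

(ii) The iterates are feasible. They are bounded, since $\lambda_i^\top(g_i-Fx^\circ)\le\theta+C$ for a strictly feasible $x^\circ\in\mathcal X_i$. By the descent inequality in the proof of [1, Th. 1], each iteration lowers the cost by at least a fixed multiple of the squared step, so the steps tend to zero. Along a convergent subsequence, the constraint values and the gradients of the subproblems at their solutions thus tend to those of (1). Passing to the limit in the normalized Fritz John conditions shows that every limit point is stationary. Now use (i).

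(iii) Apply Lemmas 4 and 6 also to $R(0)$, at the same scale $\epsilon$, and call the resulting candidate $\hat z_0$. All local solutions of $R(0)$ lie within $\epsilon$ of it. The difference between the relaxed and exact versions of $\psi$ is bounded and has mean norm $O(\epsilon)$, by Lemmas 1(i) and 3(i). Lemma 5, applied for $R(0)$ to this norm, gives $\|G_N(\hat z_0)\|\le C\epsilon$ for the relaxed map $G_N$. Then (10) yields $\|\hat z_0-\hat z\|\le C\epsilon$, and Lemma 1(i) gives the bound on each $x_i$. ∎

## IV. Sharpness of the threshold

To prove a converse, we start from a typical population and shift a bounded number of followers by $O(1/N)$, so that the cost develops two wells. Local modifications of this kind are standard in percolation [20].

**Theorem 2.** Let $\theta_N\ge0$, and suppose that one of the following holds:

(a) $N^2\theta_N$ is bounded, and $H_-$ does not vanish on $\mathcal T$.

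(b) $N\theta_N$ is bounded, and $H-H_+$ has a negative direction in $\mathcal T$.

Then

$$\liminf_{N\to\infty}\mathbb P\big(R(\theta_N)\text{ has a local solution that is not global}\big)>0.\qquad\square$$

*Proof.* Give each follower an independent uniform mark in $[0,1]$, and extend $\mathfrak m$ accordingly. The marks let us select a fraction of a set of wall points. Put $l:=L^\top B\nu$.

Call a wall point *$\beta$-regular* if (3) holds and $f(\cdot+B^\top q^*\mid B,g)\ge\beta$ on $\mathbb B(k,\beta)$. As $\beta\to0$, these points exhaust $\mathfrak m$.

*Step 1: a function with two wells.* Let $\mathcal W$ be a set of marked $\beta$-regular wall points, with $\kappa>0$ in case (a) and $\kappa<0$ in case (b). Define

$$\Phi_0(p):=\tfrac12p^\top Hp+\tfrac12\int_{\mathcal W}|\kappa|\,\big(\Upsilon(l^\top p)-1\big)\,d\mathfrak m,\qquad\Upsilon(t):=\begin{cases}(1-|t|)_+^2&\text{in case (a)},\\(1-t^2)_+&\text{in case (b)}.\end{cases}$$

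This function is even and coercive on $\mathcal T$. We choose $\mathcal W$ and $e_0\in\mathcal T\setminus\{0\}$ so that

$$\min_{\mathcal T}\Phi_0<\min_{\mathcal T\cap e_0^\perp}\Phi_0.\tag{12}$$

In case (a), the image of $\kappa_+\mathfrak m$ under $l$ has a support point $l_0$ with $e_0:=P_{\mathcal T}l_0\ne0$. Take $\mathcal W\subset\{\|l-l_0\|\le\iota\}$ with $m_0:=\int_{\mathcal W}\kappa\,d\mathfrak m>0$. We have $-2|t|\le\Upsilon(t)-1\le t^2-2|t|$. Hence the left side of (12) is at most $-cm_0^2$ and the right side is at least $-C\iota^2m_0^2$, with constants independent of $\iota$. A small $\iota$ gives (12).

In case (b), put $H_{\mathcal W}:=\int_{\mathcal W}|\kappa|\,ll^\top d\mathfrak m$. Then $\Phi_0\ge\frac12p^\top(H-H_{\mathcal W})p$, with equality near $0$. It suffices that $H-H_{\mathcal W}$ have exactly one negative eigenvalue on $\mathcal T$, since we can take $e_0$ to be its eigenvector.

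To arrange this, choose a regular set $\mathcal W_0$ for which there is at least one negative eigenvalue. Let $t_0\in(0,1)$ be the first value at which $H-t_0H_{\mathcal W_0}$ is singular on $\mathcal T$, and let $\mathcal N$ be its kernel there. The form $H_{\mathcal W_0}$ is positive definite on $\mathcal N$. Choose $\mathcal W_1\subset\mathcal W_0$ of positive measure on which $l$ is close to a fixed vector not orthogonal to $\mathcal N$. The normalized form $H_{\mathcal W_1}$ is then close to rank one. So, for some $t_1>0$, the form $t_1H_{\mathcal W_0}-H_{\mathcal W_1}$ is nonsingular on $\mathcal N$ with exactly one negative eigenvalue. For small $\iota>0$, the marks allow the choice

$$H_{\mathcal W}=(t_0-\iota t_1)H_{\mathcal W_0}+\iota H_{\mathcal W_1}.$$

First-order eigenvalue perturbation shows that it has the required property.

Fix a large $\Lambda$ and let $Z_\pm:=\{p\mid\|p\|\le\Lambda,\ \pm e_0^\top p\ge0\}$. Choose a small $p_0\in\mathcal T$ with $P_{\mathcal T}Hp_0$ a positive multiple of $e_0$, and put $\Phi(p):=\Phi_0(p)+p_0^\top Hp$. By (12), the minimum of $\Phi$ on each $Z_\pm\cap\mathcal T$ is strictly below its minimum on $\partial Z_\pm\cap\mathcal T$. The two minima differ, since they lie on opposite sides of $\min_{\mathcal T}\Phi_0$. All these objects are fixed before $\delta$, and the $O(\cdot)$ constants below do not depend on $\delta$.

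*Step 2: the modification.* Let $r:=N_0/N$, where the constant $N_0\ge1/\delta$ is large. Apply Lemma 4, and Lemma 6 at scale $2\Lambda r$. By (10) at $z^*$, we have $\hat z\to z^*$ in probability. Put $\tilde\zeta:=\hat\zeta+rp_0$. Integrating (9) gives, for $\|p\|\le\Lambda$,

$$\mathcal L_N(\tilde\zeta+rp,\hat\pi)=\text{const}+r^2\big(\tfrac12p^\top Hp+p_0^\top Hp+O(\delta)\big).$$

Select the followers with $a-B^\top L\tilde\zeta=k+r\tau\nu$, where $|\tau|\le1$ and the marked wall point lies in $\mathcal W$. This representation is unique for $r<\beta$. Move each selected $a$ along $\nu$ so that $\tau$ becomes

$$\chi(\tau):=\delta\tau\ \text{ in case (a)},\qquad\chi(\tau):=(1-\delta)\operatorname{sgn}\tau+\delta\tau\ \text{ in case (b)}.$$

For the selected followers, $v_\theta-v_0=O(1/N)$ throughout the region considered. This follows from Lemma 1(i) in case (a), and from Lemma 1(iii) in case (b), where $\kappa\le-c_0$. By (3), each move changes $\mathcal L_N(\tilde\zeta+rp,\hat\pi)$ by

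$$\frac rN\Big(\kappa\big[(\tau-l^\top p)_+-(\chi(\tau)-l^\top p)_+\big]+O(\delta)\Big).\tag{13}$$

The law of the selected followers, divided by $r$, tends to $d\tau\,d\mathfrak m$ on $[-1,1]\times\mathcal W$. Direct integration gives

$$\int_{-1}^1\kappa\big[(\tau-t)_+-(\chi(\tau)-t)_+\big]d\tau=\tfrac12|\kappa|\Upsilon(t)+O(\delta).$$

Apply Lemma 5 to the indicator of being selected, and to its products with the leading term in the parentheses of (13), for $p$ in a finite $\delta$-net. For large $N_0$ and all large $N$, the events used so far hold together with probability at least $1/2$. On them, at most $N_1=O(N_0)$ followers are selected, and the modified population satisfies

$$\mathcal L_N(\tilde\zeta+rp,\hat\pi)=\text{const}+r^2\big(\Phi(p)+O(\delta)\big),\qquad\mathcal C_N(\tilde\zeta+rp,\hat\pi)=r\big(Wp+O(\delta)\big).\tag{14}$$

The second estimate follows from (9), because by Lemma 2 the modification changes $\sigma_N$ by $O(r^2)$. The change has Lipschitz constant $O(r)$, so Lemma 4(ii)–(iv) remain valid with $2\delta$ in place of $\delta$.

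*Step 3: two local solutions.* Subtract the constant in (14) from the cost and divide by $r^2$. By Lemma 4(iii), a feasible point $\tilde\zeta+rp$ with $\|p\|\le\Lambda$ has rescaled cost at least

$$\Phi(p)+\tfrac1{8\delta}\|Wp\|^2-O(\delta).$$

By Lemma 4(iv), every $p\in\mathcal T$ with $\|p\|<\Lambda$ is, for small $\delta$, within $O(\delta)$ of a feasible point of rescaled cost $\Phi(p)+O(\delta)$. For small $\delta$, the least cost over each half-ball $Z_\pm$ is therefore attained in its interior and is close to $\min_{Z_\pm\cap\mathcal T}\Phi$. The modified problem has two local solutions with different costs.

*Step 4: probability.* Let $\mathcal E_z$ be the event that the conclusions of Step 2 hold with $\hat z=z$, so that $\sum_z\mathbb P(\mathcal E_z)\ge1/2$. For fixed $z$, the modification $T_z$ is injective. For each selected follower, it multiplies volume by $\delta$ and the density by at least $\beta/\bar f$. Hence

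$$\mathbb P(T_z\mathcal E_z)\ge(\delta\beta/\bar f)^{N_1}\,\mathbb P(\mathcal E_z).$$

Suppose that a population lies in both $T_z\mathcal E_z$ and $T_{z'}\mathcal E_{z'}$. Its two preimages differ in at most $2N_1$ followers. The first preimage thus has $\|G_N(z')\|\le Cr$, and (10) gives $\|z'-z\|\le Cr$. Only a bounded number of grid points lie that close to $z$. Therefore $\mathbb P(\bigcup_zT_z\mathcal E_z)\ge c>0$. ∎

**Corollary 1.** Suppose that $H-H_+\succ0$ and $H_-\neq0$ on $\mathcal T$, and let $\theta_N\in(0,\bar\theta]$. Then $R(\theta_N)$ has a unique stationary point with probability tending to one if and only if $N^2\theta_N\to\infty$. □

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 2(a) along a subsequence on which $N^2\theta_N$ is bounded. ∎

**Remark 2.** Suppose that $\lambda^{*\top}(b-A\sigma^*)=0$ and that $A$ has full row rank. On the event of Lemma 4, every local solution of $R(0)$ is then an $\ell$-SE. Indeed, its active set is $\mathcal A$, so the coupling complementarity holds exactly. Moreover, $-\sigma_N$ is monotone in $q$, and strongly so near $q^*$, since Standing Assumption 3(iv) forces $S\succ0$. Nearby equilibria therefore have nearby $q$ and $\lambda$, and are nearby feasible pairs of $R(0)$. □

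## V. Case study: Pricing for plug-in electric vehicles

### A. Setup

We consider a simplified version of the charging problem in [1], with $d$ time slots. Let $A=B=I$, $K=0$ and $\mathcal X_i=[0,\bar x]^d$, where $0<\bar x<\frac12$. The valuations $a_i$ are uniform on $[0,1]^d$. The retailer chooses $y\in[0,\frac12]^d$ and has cost $J_0=-y^\top\sigma$.

With $m:=1-\bar x/2$, the mean demand is $\bar\sigma_j=\bar x(m-q_j)$ for $0\le q_j\le1-\bar x$. Write the capacities as $b_j=\bar x(m-\underline q_j)$, where $\underline q_j\in(0,\frac12)$ and $\underline q_j\ne m/2$. Call slot $j$ *uncongested* if $\underline q_j<m/2$, and suppose that at least one slot is. Fix $\theta_{\rm c}$ small enough that $q_j<1-\bar x$ on the feasible set of (2). This is possible because $b_j-\sigma_j$ is bounded away from zero when $q_j>\frac12$.

### B. The role of the charging limit

**Proposition 1.** In this model:

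(i) If $\bar x>2/9$ and $\theta_N\in(0,\bar\theta]$, then $R(\theta_N)$ has a unique stationary point with probability tending to one if and only if $N^2\theta_N\to\infty$.

(ii) If $\bar x<2/9$ and $\theta_N=O(1/N)$, then $R(\theta_N)$ has a non-global local solution with probability bounded away from zero for large $N$.

(iii) If all slots are uncongested and have the same capacity, then for large $N$ the expected number of $\ell$-SE of the unrelaxed game is at least $(1+c)^d$, with $c>0$ independent of $d$. □

*Proof.* In the variables $(y,\lambda)$, all constraints of (2) except $\lambda^\top(b-\sigma)\le\theta_{\rm c}$ are linear, and they have a common strictly feasible point. From a feasible point with $\lambda\neq0$, move towards $y_j'=\min\{q_j,\frac12\}$, $\lambda'=0$. This direction respects the linear constraints and lowers $J_0$ to first order. The derivative of $\lambda^\top(b-\sigma)$ along it is at most $-\lambda^\top(b-\sigma)$. Hence the Mangasarian–Fromovitz condition holds everywhere, and every Fritz John point has $\lambda=0$.

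What remains is a strictly convex problem, with solution $y_j^*=\max\{m/2,\underline q_j\}$. The active gradients are independent. The multipliers are $w_j^*=m-y_j^*$ for the equalities, $\bar xw_j^*$ for $\lambda_j\ge0$, and $2y_j^*-m$ for the binding capacities. All are positive.

In each slot, the vector in Standing Assumption 3(iv) equals $(0,0)$, equals $(\bar x,0)$, or has second entry $w_j^*$, each with positive probability. The slots are independent, so its covariance is nonsingular.

The walls $\alpha_j=0$ are concave and the walls $\alpha_j=\bar x$ are convex. The density is continuous almost everywhere on them, and its marginal equals one at both, so $D_+=D_-=\operatorname{diag}(w^*)$. A vector $p\in\mathcal T$ is determined by a price change $\Delta y$ in the uncongested slots, with $\Delta\lambda=0$ and $\Delta\sigma=-\bar x\Delta y$. Thus

$$p^\top Hp=2\bar x\|\Delta y\|^2,\qquad p^\top H_\pm p=\tfrac m2\|\Delta y\|^2,\qquad p^\top(H-H_+)p=\tfrac{9\bar x-2}4\|\Delta y\|^2.$$

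All standing assumptions hold, and (i)–(ii) follow from Corollary 1 and Theorem 2(b).

For (iii), the unrelaxed game is a product of $d$ independent one-slot games, so its number of $\ell$-SE is the product of theirs. Each has at least one. By Theorem 2(a) with $\theta_N=0$ and Remark 2, each has at least two with probability at least $c$. ∎

## VI. Conclusion

In a large aggregative game with a single nondegenerate mean-field stationary point, relaxing the followers' complementarity conditions can merge all local solutions into one. This happens once $\theta\gg N^{-2}$, provided that the mean-field curvature stays positive without the convex kinks. SCA then solves the relaxed problem globally, and its output is within $O(\sqrt\theta)$ of every local solution of $R(0)$.

Our constants are not explicit, and we keep the dimensions and $\theta_{\rm c}$ fixed. We have not settled the borderline case in which $H-H_+$ is positive semidefinite and singular on $\mathcal T$, nor whether Theorem 2(b) extends beyond $\theta=O(1/N)$.
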